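# Locating the Rumor Source in Regular Trees with Boundary Effects by Reflection

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A rumor spreads by the susceptible-infectious model on a tree whose non-leaf vertices all have the same degree. Given a snapshot that contains exactly one leaf of this tree, which vertex is the most likely source? Yu, Tan and Fu found that it lies on the path from the centroid of the snapshot to that leaf. We give a short, self-contained proof of their theorem that does not count spreading orders. The reflection from the ballot problem sends the spreading orders from a vertex off the path injectively to orders, at least as probable, from its neighbor toward the path. The same proof applies when the infected vertices have degree at most $d$ and one or more have degree less than $d$. Every maximum likelihood estimator then lies in the subtree spanned by those vertices and the centroid.**

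## I. Introduction

Shah and Zaman [1] treated the search for a rumor source as a maximum likelihood (ML) problem. On an infinite regular tree, all the orders in which a given snapshot could have been infected are equally probable. The likelihood of a vertex is thus proportional to the number of orders that start there, its *rumor centrality*, which is largest at a centroid.

A finite tree has leaves, called *end vertices*, and an order that reaches an end vertex early is more probable than one that reaches it late. The main theorem of Yu, Tan and Fu [2, Theorem 2] says how far this can move the estimator. On a finite regular tree with one infected end vertex, the ML-estimator lies on the path from the centroid to that vertex.

The argument in [2] counts the orders with the end vertex in each possible position. It uses a monotonicity lemma for these counts and a lemma on sequences that cross once to compare the two ends of a nearly balanced edge. An extension to unbalanced edges is then stated without proof. The same authors later allowed the exceptional vertex to have any degree below the common degree [3, Theorem 2]. They deduce this from inequalities between partial sums of the same counts [3, Lemma 1]. The problem is also treated in the monograph [4, Chapter 4]. Our comparison is with [2] and the main text of [3]; we have not examined the proof of [3, Lemma 1] or the proofs in [4].

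We replace the counts and the lemmas about them by one injection. The plan of comparing adjacent vertices, and the observation that an early end vertex raises the probability, come from [2]. The injection is the classical reflection at the first tie in the ballot problem (see [5] for its history). Related ideas appear in Zhu and Ying [6], who move a single optimal sample path to a neighboring source in another spreading model, and in Jog and Loh [7], who study centroids through the lattice walk formed by two competing subtree sizes. What we add is that reflection, applied to the two sides of a suitable edge, cannot lower the probability of an order. We do not know of an earlier use of this fact.

### A. Our Contributions

- For regular trees with one infected end vertex, we derive the theorem of [2] from a single elementary lemma. The proof covers every ML-estimator, either centroid when there are two, and the version in [3] with one vertex of smaller degree.
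- With no further argument, we confine the ML-estimators to a subtree when several infected vertices have degree below the common degree.

## II. Preliminaries of the Spreading Model

Let $G$ be a tree with finite degrees. The tree itself may be finite or infinite. In the susceptible-infectious model, one source is infected at the start, and the rumor crosses the edges after independent exponential times of rate one. We observe the subtree $G_n$ formed by the first $n\ge2$ infected vertices. An *ML-estimator* is a vertex $v\in G_n$ that maximizes the probability $P(G_n|v)$ of this observation when the source is $v$.

TABLE I. NOTATION

| Notation | Meaning |
|---|---|
| $\deg x$ | Degree of $x$ in $G$, not in $G_n$ |
| $v_c$ | A centroid of $G_n$ |
| $S(v,T)$ | Set of spreading orders of a tree $T$ from $v$ |
| $R(v,T)$ | Size of $S(v,T)$, the rumor centrality |

**Definition II.1.** A *spreading order* of a finite tree from $v$ is an ordering of its vertices that starts with $v$ and in which each later vertex is adjacent to an earlier one.

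Let $\sigma=(x_1,\dots,x_n)\in S(v,G_n)$. Its first $k$ vertices span $k-1$ edges, so $\sum_{i\le k}\deg x_i-2(k-1)$ edges of $G$ leave them. By memorylessness, each of these edges is equally likely to carry the next infection. For $k<n$, exactly one of them leads to $x_{k+1}$. Hence, as in [1],

$$
P(G_n|v)=\sum_{\sigma\in S(v,G_n)}P(\sigma),\qquad
P(\sigma)=\prod_{k=1}^{n-1}\frac{1}{\sum_{i\le k}\deg x_i-2(k-1)}>0. \tag{1}
$$

**Definition II.2.** A *centroid* of $G_n$ is a vertex $v_c$ that minimizes the size of the largest component of $G_n-v_c$.

Every component of $G_n-v_c$ has at most $n/2$ vertices. Indeed, if a component $C$ were larger, deleting the neighbor of $v_c$ in $C$ instead would leave components of size at most $\max(|C|-1,\,n-|C|)<|C|$.

**Definition II.3.** Suppose that all vertices of $G_n$ have degree at most $d$, where $d\ge 2$. As in [3], those of degree less than $d$ are called *irregular*. An *end vertex* is a vertex of degree one.

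In the finite $d$-regular trees of [2], every degree is $d$ or $1$, so the irregular vertices are exactly the end vertices.

## III. Trees with a Single End Vertex

### A. Impact of Reflection on a Spreading Order

**Example 1.** Let $G_4$ be the line $a_2-a_1-b_1-b_2$, where $b_2$ is an end vertex and the other three vertices have degree $3$. Read each order from $a_1$ until the $a$'s and $b$'s are first equal in number. In that prefix, shown in brackets in Table II, exchange each $a_i$ with $b_i$. This gives three distinct orders from $b_1$. No probability falls and one rises, so $P(G_4|a_1)<P(G_4|b_1)$.

TABLE II. REFLECTION IN EXAMPLE 1

| $\sigma$ | $P(\sigma)$ | $\sigma'$ | $P(\sigma')$ |
|---|---|---|---|
| $[a_1,b_1],a_2,b_2$ | $1/60$ | $[b_1,a_1],a_2,b_2$ | $1/60$ |
| $[a_1,b_1],b_2,a_2$ | $1/36$ | $[b_1,a_1],b_2,a_2$ | $1/36$ |
| $[a_1,a_2,b_1,b_2]$ | $1/60$ | $[b_1,b_2,a_1,a_2]$ | $1/18$ |

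### B. Locating the ML-Estimator

The exchange in Example 1 works across any edge whose smaller side has no irregular vertex.

**Lemma 1.** *Let the removal of an edge $uv$ split $G_n$ into subtrees $A\ni u$ and $B\ni v$ with $|A|\le|B|$. Suppose that all vertices of $A$ have degree $d$, and that all vertices of $B$ have degree at most $d$, at least one of them less than $d$. Then $P(G_n|u)<P(G_n|v)$.*

*Proof.* The edge $uv$ is the only edge between $A$ and $B$. So the spreading orders of $G_n$ from $u$ or from $v$ are exactly the interleavings of a spreading order $a_1=u,a_2,\dots$ of $A$ with a spreading order $b_1=v,b_2,\dots$ of $B$.

Take such an interleaving $\sigma$ that starts with $u$, and tally the vertices of $A$ and of $B$ as they appear. Since $A$ leads at the start and $|A|\le|B|$, there is a first tie, say at $m\ge1$ vertices each. Until then $A$ leads, so $a_i$ precedes $b_i$ for every $i\le m$. Form $\sigma'$ by **exchanging $a_i$ and $b_i$ for all $i\le m$.**

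Then $\sigma'$ interleaves the same two orders and starts with $v$. Its first tie is in the same place, so the same rule recovers $\sigma$. Thus $\sigma\mapsto\sigma'$ is an injection from $S(u,G_n)$ to $S(v,G_n)$. Each exchange moves $b_i$ to the earlier position, and $\deg b_i\le\deg a_i$, so no prefix sum of degrees increases. By (1), $P(\sigma')\ge P(\sigma)$. Summing gives $P(G_n|u)\le P(G_n|v)$.

It remains to exclude equality. If $|A|<|B|$, an order from $v$ that lists all of $B$ first has no tie, so the injection misses it. If $|A|=|B|$, take $\sigma$ to list all of $A$ first. Then every $b_i$ is exchanged, including one of degree less than $d$, so $P(\sigma')>P(\sigma)$. □

**Theorem 1.** *Let $G$ be a tree, and suppose that every vertex of $G_n$ has degree $d$ in $G$, except for one vertex $v_e$ of smaller degree (for instance, an end vertex). Let $v_c$ be any centroid of $G_n$. Then every ML-estimator lies on the path from $v_c$ to $v_e$.*

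The proof, in Appendix A, is one application of Lemma 1.

### C. Computing the Likelihood on the Path

Theorem 2 of [2] adds that the likelihoods on the path can be computed by Algorithm 1 of that paper. The algorithm multiplies the rumor centrality of a subtree by that of a contracted tree, and these products are summed over subtrees. Its correctness is the following identity, which plays no part in the proof of Theorem 1.

**Proposition 1.** *In Theorem 1, let $v_e$ be an end vertex, and put*

$$
p_k=\prod_{j=1}^{k-1}\frac1{2+j(d-2)}\ \prod_{j=k}^{n-1}\frac1{1+(j-1)(d-2)} .
$$

*Then $P(G_n|v_e)=p_1R(v_e,G_n)$, and for every other vertex $v$ of $G_n$,*

$$
P(G_n|v)=\sum_{k=2}^{n}p_k\sum_{T}R(v,T)\,R(t,G_n^T). \tag{2}
$$

*Here $T$ ranges over the $(k-1)$-vertex subtrees of $G_n-v_e$ that contain $v$ and the neighbor of $v_e$. The tree $G_n^T$ is obtained from $G_n$ by contracting $T\cup\{v_e\}$ to a single vertex $t$.*

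The proof is in Appendix B. The weights $p_k$ agree with [2, Table II] and [3, (11)]; the index in [2, (4)] is shifted by one.

### D. The Role of Regularity

Regularity is the standing assumption of [2, Section III], although the statement of Theorem 2 there does not repeat it. It cannot be dropped.

**Example 2.** Let $G_5$ be the line $x_1-x_2-x_3-x_4-x_5$, with degrees $2,2,2,5,1$ in $G$. By (1), the likelihoods of $x_1,\dots,x_5$ are exactly

$$0.025,\quad 0.0725,\quad 0.06275,\quad 0.009225,\quad 0.015625.$$

The ML-estimator $x_2$ is not on the path from the centroid $x_3$ to the end vertex $x_5$.

## IV. Trees with Multiple End Vertices

For several end vertices, [2] and [3] analyze broom-shaped snapshots and propose a heuristic search for general ones. Counting orders by position now needs one index for each end vertex. Lemma 1, however, does not depend on how many irregular vertices lie in $B$.

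**Theorem 2.** *Let $G$ be a tree. Suppose that every vertex of $G_n$ has degree at most $d$ in $G$, and that at least one is irregular. Let $v_c$ be any centroid of $G_n$. Then every ML-estimator lies in the smallest subtree of $G_n$ that contains $v_c$ and all the irregular vertices of $G_n$.*

The proof is the same as that of Theorem 1 (Appendix A).

## V. Conclusion

On a regular tree with one infected end vertex, a single reflection shows that the likelihood rises with each step toward the path from the centroid to the end vertex. The same reflection handles any number of vertices of smaller degree, with a subtree in place of the path. It does not decide which vertex of that path or subtree is best, because there the size of a branch and the position of the irregular vertices can favor opposite directions.

## Appendix

### A. Proof of Theorems 1 and 2

*Proof.* Let $Q$ be the path in Theorem 1, or the subtree in Theorem 2. Let $u$ be a vertex of $G_n$ outside $Q$, and let $v$ be its neighbor toward $Q$. Removing $uv$ leaves subtrees $A\ni u$ and $B\supseteq Q$. All the irregular vertices lie in $B$. Since $A$ is connected and avoids $v_c$, we have $|A|\le n/2\le|B|$. Lemma 1 gives $P(G_n|u)<P(G_n|v)$, so $u$ is not an ML-estimator. □

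### B. Proof of Proposition 1

*Proof.* By (1), an order with $v_e$ in position $k$ has probability $p_k$. This settles the case $v=v_e$.

For $v\ne v_e$, cut such an order at $v_e$. The vertices before $v_e$ form a subtree $T$ as in the statement, listed in a spreading order from $v$. The vertices after $v_e$, with $t$ placed in front, form a spreading order of $G_n^T$ from $t$. Conversely, any such $T$ and any two such orders join to give exactly one order from $v$ with $v_e$ in position $k$. The inner sum in (2) therefore counts these orders, and (2) follows from (1). □
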